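\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\SN}{\mathcal{SN}}
\newcommand{\FV}{\mathrm{FV}}
\newcommand{\I}[1]{[\![#1]\!]}
\newcommand{\red}{\blacktriangleright}
\newcommand{\A}{\Rightarrow}
\newcommand{\G}{\Gamma}
\newcommand{\thc}{\vdash_{\!\mathrm{c}}}
\newcommand{\sy}[1]{\mathit{#1}}

\begin{document}

\title{Rewriting modulo non-linear and collapsing equations in the
Calculus of Algebraic Constructions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give conditions under which $\beta$-reduction and higher-order
rewriting terminate on the equivalence classes of a set of equations,
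in the Calculus of Algebraic Constructions with fully applied symbols
and strictly positive data types. The criterion admits non-linear
equations, infinite classes, collapsing equations on primitive types,
and equations between data types that keep their parameters. For
example, it covers associativity, commutativity, distributivity and a
multiplicative unit together.

The first-order part is subject to syntactic conditions. The
higher-order part must follow the General Schema and define predicates
unambiguously, and an equation may mention higher-order symbols only
at the roots of its sides. Linearity and finiteness are replaced by
two properties modulo the equations: the first-order rules still
terminate after any well-founded family of ground definitions is
added, and the subterm steps made by recursive calls are well-founded.
For one-sorted theories, both are necessary if all higher-order rules
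following the schema are to terminate.
\end{abstract}

\section{Introduction}

In the Calculus of Algebraic Constructions (CAC) \cite{bla01,bla05},
a user of the Calculus of Constructions \cite{ch88} may define
functions and predicates by rewrite rules, and types are compared
modulo these rules. Laws that one cannot or does not wish to orient
are kept as equations. Blanqui \cite{bla03} stated a strong
normalization theorem for rewriting modulo such equations. Besides its
conditions on rules, it asks that the equations be linear, generate
finite classes, not be on predicate symbols, and follow the General
Schema. Distributivity and unit laws are named there as equations that
are left out.

That statement was later corrected \cite[Sect.~6]{bla07}, with
higher-order equations used only for matching a redex. For simple
types, \cite{bla16} returns to rewriting on classes, with
non-collapsing equations that commute with $\beta$ and a compatible
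ordering on calls. But distributivity does not commute with $\beta$,
and unit laws are collapsing. Another line of work
\cite{bjsw11,wb13} builds a first-order theory into conversion and
into the matching of recursors. It admits such laws, but has no
user-defined higher-order rules.

In this paper, we prove a criterion that needs neither linearity nor
finite classes (Theorem~\ref{th-main}). It allows collapsing equations
on primitive types, some equations on predicate symbols, and
duplicating first-order rules together with higher-order ones. Its
conclusion is also stronger, since $\beta$-reduction too is performed
modulo the equations. Two termination conditions take the place of
linearity and finiteness. We show how to check them, and that neither
can be weakened for one-sorted theories (Theorem~\ref{th-nec}). When
there is no higher-order rule or equation, a weaker condition is
enough (Theorem~\ref{th-fo}).

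There are two restrictions. Data types are strictly positive and not
nested, with parameters of kind $\star$. Moreover, a symbol may occur
below the root of an equation, as in associativity, only if it is
defined by algebraic rules, although it may be polymorphic.
Example~\ref{ex-gs} shows that the General Schema alone does not
suffice without this second restriction.

\section{The Calculus of Algebraic Constructions}

Symbols are fully applied, as in \cite{bla01}, and the usual division
into objects, predicates and kinds is built into the syntax.
\emph{Shapes} are given by $a::=o\mid\kappa$ and
$\kappa::=\star\mid a\to\kappa$. Every variable has a shape. Every
symbol $f\in\cF$ has a shape for each argument and one for its result.
Terms, taken modulo renaming of bound variables, are:
\[
\begin{array}{l@{\qquad}rcl}
\text{objects} & t &::=& x\mid f(\vec u)\mid [x:T]t\mid t\,u\\
\text{predicates} & P &::=& x\mid f(\vec u)\mid [x:T]P\mid P\,u\mid (x:T)P\\
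\text{kinds} & K &::=& \star\mid (x:T)K
\end{array}
\]
where $u$ is an object or a predicate. Objects have shape $o$, and any
object may be applied to any $u$. Predicates have a shape $\kappa$,
computed as in the simply typed $\lambda$-calculus; a product
$(x:T)P$ and its body have shape $\star$. A \emph{type} is a predicate
of shape $\star$, and it \emph{classifies} the shape $o$. The kind
$(\vec x:\vec T)\star$ classifies $a_1\to\dots\to a_n\to\star$, where
$a_i$ is the shape of $x_i$. In a declaration $x:T$, the term $T$
classifies the shape of $x$. Substitutions preserve shapes, and
$([x:T]t)u$ is a $\beta$-redex only if $x$ and $u$ have the same
shape. A non-dependent product is written $T\A U$. A term made only of
symbols and variables is \emph{algebraic}.

A symbol $f$ has a closed type or kind $\tau_f=(\vec x:\vec T)U$ that
agrees with its shapes, with one $x_i$ for each argument. We put
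$\G_f=\vec x:\vec T$. Typing is defined in Figure~\ref{fig-typ},
relative to a congruence $\simeq$ fixed in Section~\ref{sec-cond}. An
environment is \emph{well-formed} if, for each of its declarations
$x:T$, the preceding ones give $T:s$ for some $s\in\{\star,\Box\}$. A
term is \emph{typable} if it has a type in a well-formed environment.
We have omitted some of the customary premises, which can only make
more terms typable. Subject reduction will not be needed.

\begin{figure}[ht]
\caption{Typing rules ($s,s'\in\{\star,\Box\}$; bound variables are
fresh)\label{fig-typ}}
\begin{gather*}
\text{(ax)}\ \frac{}{\G\vdash\star:\Box}\qquad
\text{(var)}\ \frac{x:T\in\G}{\G\vdash x:T}\qquad
\text{(conv)}\ \frac{\G\vdash t:T\quad T\simeq T'}{\G\vdash t:T'}\\[1mm]
\text{(symb)}\ \frac{\G\vdash\tau_f:s\quad \G\vdash t_i:T_i\gamma\ \text{ for all }i}
{\G\vdash f(\vec t):U\gamma}\quad
(\tau_f=(\vec x:\vec T)U,\ \gamma=\{\vec x\mapsto\vec t\})\\[1mm]
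\text{(prod)}\ \frac{\G\vdash T:s\quad \G,x:T\vdash U:s'}{\G\vdash(x:T)U:s'}\qquad
\text{(app)}\ \frac{\G\vdash t:(x:T)U\quad\G\vdash u:T}{\G\vdash tu:U\{x\mapsto u\}}\\[1mm]
\text{(abs)}\ \frac{\G,x:T\vdash u:U\quad\G\vdash(x:T)U:s}{\G\vdash[x:T]u:(x:T)U}
\end{gather*}
\end{figure}

A \emph{rule} $l\to r$ has two sides of the same shape, with $l$
algebraic and not a variable, and $\FV(r)\subseteq\FV(l)$. We fix a
set $\cR$ of rules. A \emph{step} $t\to u$ contracts a $\beta$-redex
or an $\cR$-redex anywhere in $t$.

\section{Rewriting Modulo}

An \emph{equation} $l=r$ has two algebraic sides with the same shape
and the same variables. It is \emph{collapsing} if one side is a
variable. We fix a symmetric set $\cE$ of equations. An
\emph{$\cE$-step} replaces a subterm $l\sigma$ by $r\sigma$, and
$\sim$ is the equivalence generated by $\cE$-steps. The relation whose
termination we study is
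\[ {\red}\ =\ {\sim}\,{\to}\,{\sim}. \]
It contains the relation ${\to_\beta}\cup{\sim\to_\cR}$ of
\cite{bla03}. If $t\red u$, then $u$ is a \emph{reduct} of $t$. We
write $\SN$ for the set of terms from which $\red$ terminates, and
$\SN_a$ for its members of shape $a$. This set is closed under $\sim$,
reducts and subterms. Finally, $\equiv$ is the equivalence generated
by steps and $\cE$-steps.

Two examples show what a criterion must exclude. The first shows that
linearity cannot simply be dropped from the theorem of \cite{bla03},
even when all rules are first-order.

\begin{example}\label{ex-lin}
On a type $N$, take the equation $f(x,x)=f(x,d)$ and the rule
$a\to b$. Let $w(a)=2$, let $w$ be $1$ on $b$, $d$ and variables, and
put $w(f(t,d))=1+2w(t)$ and $w(f(t,u))=1+w(t)+w(u)$ for $u\neq d$.
This weight bounds the size, is preserved by the equation, and is
decreased by the rule. So, on algebraic terms, classes are finite and
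rewriting modulo terminates. Yet, with $c=([x:N]d)a$ and
$c'=([x:N]d)b$,
\[ f(c,d)\sim f(c,c)\to_\cR f(c,c')\to_\beta f(c,d). \]
\end{example}

The second shows that rules and equations cannot be checked against
the General Schema independently of each other.

\begin{example}\label{ex-gs}
With a multiset status, both associativity and the rule
$(x+y)+z\to x+x$ follow the schema of \cite{bla03}. However,
\[ ((a+a)+a)+a\to(a+a)+(a+a)\sim((a+a)+a)+a. \]
With a lexicographic status, the same happens with $h(x,y)=h(y,x)$ and
$h(s(x),y)\to h(x,s(y))$, starting from $h(s(0),0)$. All these steps
are at the root, so the loops remain if equations are used only for
matching.
\end{example}

\section{Conditions of strong normalization}
\label{sec-cond}

The symbols are divided into \emph{first-order} ones ($\cF_1$) and
\emph{higher-order} ones ($\cF_\omega$). A \emph{first-order term} is
an algebraic term over $\cF_1$. Let $\cR_1$ and $\cE_1$ be the rules
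and equations between first-order terms. The others, $\cR_\omega$ and
$\cE_\omega$, must have left-hand sides headed by higher-order
symbols. We also fix a \emph{precedence} $\geq_\cF$, a quasi-ordering
with well-founded strict part, in which a first-order symbol is
equivalent only to itself.

If some rule of $\cR_\omega$ rewrites predicates, the congruence
$\simeq$ is $\equiv$. Otherwise, it is the least congruence that
contains $\equiv$ and relates any two objects, as with
proof-irrelevance \cite{bar98}. In both cases it contains the ordinary
conversion, so our theorems apply to ordinary typing.

\paragraph{Data types.}
A first-order predicate symbol $C$ is called a \emph{data type}. Its
kind must be $(\vec z:\star)(\vec y:\vec Y)\star$, with
\emph{parameters} $\vec z$ and \emph{indices} $\vec y$, all of which
are arguments of $C$. A \emph{$C$-symbol} is an object symbol with
arguments $\vec z,\vec x$ and type
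$(\vec z:\star)(\vec x:\vec T)C(\vec z,\vec v)$. It may have rules.
Every first-order object symbol must be a $C$-symbol for some $C$.

Some object arguments $x_j$ of a $C$-symbol are declared
\emph{accessible}. For these, the free predicate variables of $T_j$
must be among $\vec z$, and one of the following must hold:
\begin{itemize}
\item all predicate symbols of $T_j$ are smaller than $C$;
\item $T_j=(\vec w:\vec W)C(\vec z,\vec v')$ and all predicate symbols
of $\vec W$ are smaller than $C$. Then $x_j$ is \emph{recursive}.
\end{itemize}
A recursive argument with $\vec w$ empty is \emph{direct}. The other
accessible arguments are \emph{indirect}. A data type $C$ is
\emph{primitive} if it has no parameter and no $C$-symbol has an
accessible argument. Ordinary first-order types can be declared
primitive, since the General Schema will give access to all their
variables anyway.

The \emph{$C$-spine} of a term $t$ is the least set that contains $t$
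and the direct arguments of its members headed by a $C$-symbol. A
\emph{payload} of $t$ is a pair $(u_j:T_j\{\vec x\mapsto\vec u\})$,
where $f(\vec p,\vec u)$ is on the $C$-spine of $t$ and $x_j$ is an
indirect argument of the $C$-symbol $f$. The parameters $\vec z$ stay
free in payloads, and are chosen not to occur in $t$.

If $f$ is a $C$-symbol, $x_j$ is accessible and
$T\simeq C(\vec P,\vec v)$, we write
\[ (f(\vec p,\vec u):T)\ \rhd\
(u_j:T_j\{\vec z\mapsto\vec P,\vec x\mapsto\vec u\}). \]
The pair $(u:U)$ is \emph{accessible from} $(t:T)$ if
$(t:T)\rhd^*(u:U')$ for some $U'\simeq U$. For instance, $(x:A)$ is
accessible from $(\sy{cons}(A',x,l):\sy{list}(A))$. This and the
choice of $\simeq$ replace the substitution $\rho$ attached to rules
in \cite{bla03}. When $\simeq$ is $\equiv$, some dependently typed
rules must therefore be written with non-linear left-hand sides.

\paragraph{First-order rules and equations.}
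Let $\cF_0\subseteq\cF_1$ be the least set that contains all the
symbols of each member of $\cR_1\cup\cE_1$ whose left-hand side is a
variable or is headed by a symbol of $\cF_0$. It is empty if no
equation is collapsing. We call $\cR_1\cup\cE_1$ \emph{admissible} if
the following hold, where $(l,r)$ ranges over its members.
\begin{description}
\item[(A1)] If $l$ is a predicate, then $l$ and $r$ are headed by
primitive data types, or by the same data type with the same parameter
arguments.
\item[(A2)] If $l$ is headed by a $C$-symbol with $C$ not primitive,
then every term on the $C$-spine of $r$ is on that of $l$ or is headed
by a $C$-symbol, and every payload of $r$ is accessible from a payload
of $l$.
\item[(A3)] $\cF_0$ contains no $C$-symbol with $C$ not primitive.
\end{description}
Conditions (A2) and (A3) are vacuous if, as in \cite{bla03}, all
first-order object symbols have primitive output types.

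The next notion replaces linearity and non-duplication. Let $\Sigma$
consist of $\cF_1$ and the symbols occurring in $\cE_\omega$.

\begin{definition}[Robustness]
A \emph{ground extension} is a set $\cK$ of fresh constants, with
shapes and a well-founded ordering $>$, together with a set $\cG$ of
rules $c\to t$, where $c\in\cK$ and $t$ is a ground algebraic term
over $\Sigma\cup\{c'\mid c>c'\}$. A set $\cR'$ of first-order rules is
\emph{robust modulo $\cE$} if, for every ground extension,
$\cR'\cup\cG$ terminates modulo $\cE$ on the algebraic terms over
$\Sigma\cup\cK$.
\end{definition}

This property involves neither typing nor $\beta$-reduction. In
Example~\ref{ex-lin}, it fails for $\cG=\{c\to d\}$.

\paragraph{Higher-order rules and equations.}
We use the computability closure of \cite{bjo02,bla05}, with one
change. The subterm ordering need not be well-founded modulo $\cE$, as
$x\sim x\times1$ shows. So we record the subterm steps that are used.
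Let $\cD$ be a set of pairs $(l,u)$ with $l$ algebraic and $u$ a
proper subterm of $l$. A \emph{descent} leads from $t$ to $t'$ if
$t\sim l\sigma$ and $u\sigma\sim t'$ for such a pair. We say that
$\cD$ is \emph{well-founded modulo $\cE$} if there is no infinite
sequence of descents.

Each higher-order symbol $f$, of type $(\vec x:\vec T)U$, has a
\emph{status}: a list of sets of argument positions, whose length is
the same for equivalent symbols. Some positions $i$ with
$T_i=C(\vec P,\vec v)$, $C$ a data type, are declared \emph{ranked}.
In a term $f(\vec l)$, with $\gamma=\{\vec x\mapsto\vec l\}$, the
\emph{key} of position $i$ is $(l_i,C(\vec P\gamma))$ if $i$ is
ranked, and $(l_i,-)$ otherwise. The status thus turns $f(\vec l)$
into a list of multisets of keys.

The \emph{closure} $\thc$ of a left-hand side $f(\vec l)$ has the
rules of Figure~\ref{fig-typ}, with bound variables chosen outside
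$\FV(\vec l)$ and with (symb) restricted. A term $g(\vec u)$ can be
typed by (symb) in an environment $\Delta$ only if $g<_\cF f$, or if
$g=_\cF f$ and its keys are smaller than those of $f(\vec l)$. Lists
of keys are compared by the lexicographic extension of the multiset
extension of the following relation. We have $(l,V)>(u,V)$ when:
\begin{description}
\item[(a)] $V=-$ and $(l,u)\in\cD$; or
\item[(b)] $V=C(\vec P)$, $(l,u)\in\cD$ and $u$ is on the $C$-spine of
$l$; or
\item[(c)] $V=C(\vec P)$ and $u=y\,\vec w'$, where
$(y:(\vec w:\vec W)C(\vec z,\vec v))$ is a recursive payload of $l$
and $|\vec w'|=|\vec w|$. In this case, the judgments
$\Delta\thc w'_k:W_k\{\vec z\mapsto\vec P,\vec w\mapsto\vec w'\}$ are
additional premises of (symb).
\end{description}

An environment $\G$ \emph{fits} $f(\vec l)$ if the predicates among
$\vec l$ are distinct variables and, for each $x:T$ in $\G$, we have
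$x\in\FV(\vec l)$ and either $(x:T)$ is accessible from some
$(l_i:T_i\gamma)$ or $T$ is headed by a primitive data type.

\begin{definition}[General Schema]
A rule $f(\vec l)\to r$ of $\cR_\omega$ satisfies the schema if
$\G\thc r:U\gamma$ for some $\G$ fitting $f(\vec l)$.

An equation of $\cE_\omega$ satisfies it if it has the form
$f(\vec l)=g(\vec m)$, where $\vec l,\vec m$ are first-order terms and
$f=_\cF g$ are object symbols without accessible arguments, and if,
with $\tau_g=(\vec y:\vec T')U'$ and
$\delta=\{\vec y\mapsto\vec m\}$:
\begin{itemize}
\item the two sides have the same list of multisets of keys;
\item $U\gamma\simeq U'\delta$;
\item for some $\G$ fitting $f(\vec l)$, we have
$\G\thc m_j:T'_j\delta$ for all $j$.
\end{itemize}
\end{definition}

Every subterm of $r$ is typed in a derivation of $\G\thc r:U\gamma$.
Hence all symbols of $r$ are at most $f$, and every free predicate
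variable of $r$ is one of the $l_i$.

Finally, the rules of $\cR_\omega$ on predicates are
\emph{unambiguous} if, for all such rules $F(\vec l)\to r$ and
$F(\vec l')\to r'$:
\begin{description}
\item[(P1)] if $\vec l\sigma\equiv\vec l'\sigma'$, then the rules are
the same and $x\sigma\equiv x\sigma'$ for all $x\in\FV(\vec l)$;
\item[(P2)] if $\vec t\equiv\vec l\sigma$, then
$\vec t\red^*\sim\vec l\sigma'$ for some $\sigma'$.
\end{description}
This stands for the confluence hypothesis of \cite{bla03}. Indeed,
suppose that no equation is collapsing, that the union of steps and
$\cE$-steps is confluent, and that these rules are left-linear and
have no critical pair with $\cR\cup\cE$. Then $\vec l\sigma$ can be
rewritten only inside $\sigma$, and (P1) and (P2) follow by
confluence.

We can now state the results.

\begin{theorem}[Strong normalization modulo $\cE$]\label{th-main}
The relation $\red$ terminates on typable terms provided that:
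\begin{itemize}
\item $\cR_1\cup\cE_1$ is admissible,
\item $\cR_\omega$ and $\cE_\omega$ satisfy the General Schema,
\item the rules of $\cR_\omega$ on predicates, if any, are
unambiguous,
\end{itemize}
and that the two following termination conditions hold:
\begin{itemize}
\item $\cR_1$ is robust modulo $\cE$,
\item $\cD$ is well-founded modulo $\cE$.
\end{itemize}
\end{theorem}

\begin{theorem}[First-order systems]\label{th-fo}
Let $\cR_\omega=\cE_\omega=\emptyset$. Then $\red$ terminates on
typable terms if $\cR_1\cup\cE_1$ is admissible, $\cR_1$ terminates
modulo $\cE$ on first-order terms, and the empty set of rules is
robust modulo $\cE$.
\end{theorem}

By Proposition~\ref{pr-check} below, the last condition always holds
for linear equations. Example~\ref{ex-lin} shows that it cannot be
omitted in general.

Condition (A1) allows an equation such as $\sy{eq}(x,y)=\sy{eq}(y,x)$.
It allows $A\wedge B=B\wedge A$ only if $A$ and $B$ are indices, and
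then the components of a pair are not accessible. So the harmful
combination of this equation with projection rules, pointed out in
\cite{bla03}, is excluded.

\section{Strong normalization proof}

We assume the hypotheses of Theorem~\ref{th-main}, and come back to
Theorem~\ref{th-fo} at the end. We use Tait and Girard's method
\cite{glt89}. The commutation of $\beta$ with $\sim$ is not available,
so everything is done directly on equivalence classes.

We first describe these classes. With collapsing equations, any object
can be surrounded by first-order symbols, as in $t\sim t\times1$. Fix
an object variable $z$. A \emph{wrapper} is a term $H\sim z$, and
$H[t]$ denotes $H\{z\mapsto t\}$.

\begin{lemma}\label{lem-wrap}
A wrapper is an algebraic term over $\cF_0$. It has exactly one
variable occurrence, that of $z$, and contains no redex.
\end{lemma}

\begin{proof}
By the definition of $\cF_0$, $\cE$-steps preserve the algebraic terms
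over $\cF_0$, and they preserve sets of variables. Suppose that $z$
occurs twice in $H$, and take $\cG=\{c\to c'\}$. Then $c\sim H[c]$
rewrites to a term that still contains $c$. This can be repeated
forever, against robustness. Suppose that $H\to H'$, necessarily by
$\cR_1$. Then every first-order object $t$ has the reduct $H'[t]$,
against the termination of $\cR_1$ modulo $\cE$.\qed
\end{proof}

A term is \emph{bare} if it is not headed by a symbol of $\cF_0$. An
$\cE$-step from a bare term is \emph{internal} if it is below the root
or uses an equation whose left-hand side is not a variable. Its result
is bare: otherwise the symmetric equation would put the head of the
original term in $\cF_0$. For the same reason, an internal step at the
root does not have a variable as right-hand side. Let $\approx$ be the
equivalence on bare terms generated by internal $\cE$-steps.

\begin{lemma}\label{lem-bare}
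Let $t$ be bare and $H$ a wrapper.
\begin{enumerate}
\item A step from $H[t]$ takes place in $t$. An $\cE$-step from $H[t]$
is an internal $\cE$-step of $t$, or gives $H'[t]$ for a wrapper $H'$.
\item The terms equivalent to $t$ are the $H'[t']$ with $H'$ a wrapper
and $t\approx t'$. Hence $\sim$ and $\approx$ agree on bare terms, and
every reduct of $t$ is equivalent to some $t''$ with
$t\approx t'\to t''$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a redex that is not in $t$, or an $\cE$-step at the root of
$t$ that is not internal. Its left-hand side $l$ is a variable or is
headed by a symbol of $\cF_0$, so all its symbols are in $\cF_0$. None
of them is matched with the root of $t$. Moreover, the subterms of
$H[t]$ disjoint from $t$ are ground terms over $\cF_0$, so they differ
from those containing $t$. Therefore $l$, even if it is not linear,
matches $H$ at the same position. By Lemma~\ref{lem-wrap}, this is an
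$\cE$-step of $H$. This proves 1, and 2 follows by induction on the
number of $\cE$-steps.\qed
\end{proof}

In particular, two applications, two abstractions or two products are
equivalent only if their components are.

An \emph{alien} is an object or predicate not headed by a first-order
symbol. The aliens of a term are its maximal alien subterms, and the
part above them is its \emph{cap}. Aliens are bare.

\begin{lemma}\label{lem-cap}
Let $\vec t\in\SN$.
\begin{enumerate}
\item If $f\in\cF_1$, then $f(\vec t)\in\SN$.
\item If $f\in\cF_\omega$, then the relation ``$\approx$ followed by a
step in an argument'' terminates from $f(\vec t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a constant $c_a$ for each alien $a\in\SN$, with $c_a=c_b$ iff
$a\sim b$. If all the aliens of $t$ are in $\SN$, let $\varphi(t)$ be
obtained by replacing each alien $a$ by $c_a$. Put
\[ \cG=\{c_a\to\varphi(a')\mid a\in\SN\text{ is an alien and }a\to a'\}, \]
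and let $>$ be the least transitive relation making this a family of
rules whose right-hand sides have smaller constants. If $c_a>c_b$,
then $a$ reduces, in at least one step, to a term containing $b$. So
$>$ is well-founded, and we have a ground extension.

Let $\varphi(t)$ be defined, and let $t'$ come from $t$ by a step or
an $\cE$-step. There are three cases.
\begin{itemize}
\item It takes place in the cap, or expands an alien by a collapsing
equation. Both sides of the rule or equation are first-order. So the
aliens of $t'$ are aliens of $t$, and the same rule or equation leads
from $\varphi(t)$ to $\varphi(t')$.
\item It is an internal $\cE$-step of an alien. The result is an
equivalent alien, and $\varphi(t')=\varphi(t)$.
\item It is a step in an alien. Then $\varphi(t')$ is defined and
$\varphi(t)\to_\cG\varphi(t')$.
\end{itemize}
So $\varphi$ maps an infinite reduction to an infinite reduction of
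$\cR_1\cup\cG$ modulo $\cE$, which proves 1. Part 2 is clear if $f$
occurs in no equation. Otherwise, map each term $g(\vec u)$ of the
sequence to $g(\varphi(\vec u))$. This also preserves $\cE$-steps at
the root, because the arguments in an equation of $\cE_\omega$ are
first-order.\qed
\end{proof}

A term is \emph{neutral} if it is equivalent neither to an abstraction
nor to a term whose head symbol has an accessible argument. By
Lemma~\ref{lem-bare} and (A3), variables and applications are neutral,
and variables have no reduct. A \emph{candidate} is a set $A$ of terms
of one shape such that:
\begin{description}
\item[(R1)] $A\subseteq\SN$;
\item[(R2)] $A$ is closed under $\sim$ and $\red$;
\item[(R3)] $A$ contains each neutral term of that shape whose reducts
are all in $A$.
\end{description}
Each $\SN_a$ is a candidate, and a candidate contains all variables of
its shape.

\begin{lemma}\label{lem-prod}
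Let $A$ be a candidate and $B$ a non-empty set. For $u\in A$ and
$S\in B$, let $A_{u,S}$ be a candidate of a fixed shape that depends
on $u$ only up to $\simeq$. Then
$\Pi=\{t\mid\forall u\in A,\forall S\in B,\ tu\in A_{u,S}\}$ is a
candidate. If $x$ has the shape of $A$, $T\in\SN$ and
$b\{x\mapsto u\}\in A_{u,S}$ for all $u$ and $S$, then
$[x:T]b\in\Pi$.
\end{lemma}

\begin{proof}
For (R1), apply $t$ to a variable. (R2) is clear. For (R3), let $t$ be
neutral with all its reducts in $\Pi$. We prove $tu\in A_{u,S}$ by
induction on $u\in\SN$. By Lemma~\ref{lem-bare}, a reduct of the
neutral term $tu$ is equivalent to $t'u$ with $t\red t'$, or to $tu'$
with $u\red u'$. Both are in $A_{u,S}=A_{u',S}$.

For the last claim, $b\in\SN$, as we see by taking $u=x$. We prove
$([x:T]b)u\in A_{u,S}$ by induction on $(T,b,u)$. By (R2), the
hypothesis on $b$ passes to its reducts. By Lemma~\ref{lem-bare}, a
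reduct of $([x:T]b)u$ is equivalent to $b\{x\mapsto u\}$, or to a term
obtained by reducing $T$, $b$ or $u$. So (R3) applies.\qed
\end{proof}

We now interpret predicates. The interpretation has to be invariant
under conversions through terms that may be ill-typed or
non-terminating. To obtain this, we let it be partial and prove later
that it is defined on typable terms. Function spaces indexed by shapes
are as in \cite{geu95,bla05}, and a partial interpretation is used for
the $\lambda\Pi$-calculus in \cite{bgh19}.

We define a poset $\cV_a$ of \emph{values} for each shape. An
\emph{element} of shape $a$ is a pair $(u,S)$ of a term and a value of
that shape.
\begin{itemize}
\item $\cV_o=\{\bullet\}$.
\item $\cV_\star$ consists of the candidates of shape $o$, pairwise
incomparable, and a least value $\bot$.
\item $\cV_{a\to\kappa}$ consists of the functions from elements
$(u,S)$ of shape $a$ to $\cV_\kappa$ that are monotone in $S$ and
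invariant under $\simeq$ in $u$. It is ordered pointwise.
\end{itemize}
In these posets every chain, including the empty one, has a least
upper bound. The \emph{default} value is $\bullet$ for $o$, $\SN_o$
for $\star$, and the constant function with default result for
$a\to\kappa$. Elements are applied by $(t,F)\cdot(u,S)=(tu,F(u,S))$,
where $\bullet(u,S)=\bullet$.

A \emph{valuation} $\nu$ maps variables to elements of their shapes.
We write $t\nu$ for the instance of $t$ by the terms of $\nu$, and put
$t^\nu=(t\nu,\I{t}_\nu)$. Suppose that each predicate symbol $f$ has a
function $I_f$ from tuples of elements to values, monotone and
invariant as above. Objects have the value $\bullet$, and for
predicates:
\begin{gather*}
\I{x}_\nu=\text{the value in }\nu(x),\qquad
\I{f(\vec u)}_\nu=I_f(\vec u^\nu),\\
\I{Pu}_\nu=\I{P}_\nu(u^\nu),\qquad
\I{[x:T]P}_\nu(p)=\I{P}_{\nu,x\mapsto p}.
\end{gather*}
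At the same time, we define the \emph{extension} $|T|_\nu$ of a type
or kind. It is a set of elements, or is undefined:
\begin{gather*}
|\star|_\nu=\SN_\star\times(\cV_\star\setminus\{\bot\}),\\
|(x:T)U|_\nu=\{q\mid\forall p\in|T|_\nu,\ q\cdot p\in|U|_{\nu,x\mapsto p}\}.
\end{gather*}
The latter is defined iff $|T|_\nu$ is defined and so is
$|U|_{\nu,x\mapsto p}$ for every $p\in|T|_\nu$. For a type $T$, we put
$|T|_\nu=\I{T}_\nu\times\{\bullet\}$, with $\bot$ meaning undefined.
This gives the value of a product and the extension of every other
type. The notation $q\in|T|_\nu$ always implies that $|T|_\nu$ is
defined.

The following facts are proved along with the definition, by induction
on terms.
\begin{description}
\item[(I1)] A defined extension has the form $A\times B$, where $A$ is
a candidate and $B$ contains the default value. For a product, the
conditions on the term and on the value of $q$ are independent, and
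Lemma~\ref{lem-prod} applies to the former.
\item[(I2)] Values and extensions depend on $\nu$ only at free
variables, and on its terms only up to $\simeq$.
\item[(I3)] If the $I_f$ and the values of $\nu$ increase, then values
increase and defined extensions do not change. For a product, the
domain does not change, and then neither do the codomains.
\item[(I4)] If $\nu'(x)=(x\gamma)^\nu$ for all $x$, then
$(t\gamma)^\nu=t^{\nu'}$ and $|T\gamma|_\nu=|T|_{\nu'}$.
\end{description}

The functions $I_f$ are defined by induction on the precedence. We
begin with a data type $C$, adapting the construction of
\cite{men87,bla05}. The function $I_C$ ignores the indices. Let $e$ be
the tuple of elements given for the parameters. If one of their values
is $\bot$, then $I_C(e)=\bot$. Otherwise, let $X$ be a set of objects.
In a term $f(\vec p,\vec u)$ headed by a $C$-symbol, an indirect
argument $u_j$ is \emph{$X$-good} if $(u_j,\bullet)$ is in the
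extension of $T_j$ under $\vec z\mapsto e$, $\vec x\mapsto\vec u$,
where the final $C(\vec z,\vec v')$ of a recursive type is read as
$X$. (Only the object variables among $\vec x$ matter here.) Let
$\leadsto$ be the least preorder that contains $\sim$, $\red$ and the
passage from a term headed by a $C$-symbol to a direct argument. Put
\[
\Phi(X)=\left\{t\in\SN_o\ \middle|\
\begin{array}{l}
\text{if $t\leadsto t'$ and $t'$ is headed by a $C$-symbol,}\\
\text{then the indirect arguments of $t'$ are $X$-good}
\end{array}\right\}.
\]
The operator $\Phi$ is monotone. Let
$X_\alpha=\Phi(\bigcup_{\beta<\alpha}X_\beta)$, and let $I_C(e)$ be
the least fixpoint $\bigcup_\alpha X_\alpha$. The \emph{rank} of
$t\in I_C(e)$ is the least $\alpha$ with $t\in X_\alpha$. Each
$X_\alpha$ is closed under $\leadsto$, so the rank does not increase
along $\leadsto$. We do not ask it to decrease on direct arguments,
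since a term may be equivalent to one of them.

\begin{lemma}\label{lem-data}
Let $I=I_C(e)\neq\bot$. An object $t$ is in $I$ iff all its reducts
are in $I$ and, in each $t'\sim t$ headed by a $C$-symbol, the direct
arguments are in $I$ and the indirect ones are $I$-good. Hence $I$ is
a candidate. If $C$ is primitive, then $I=\SN_o$.
\end{lemma}

\begin{proof}
The condition is necessary since $I=\Phi(I)$. Conversely, it implies
$t\in\SN$. Consider a path $t\leadsto t'$. If it uses only $\sim$, the
condition applies to $t'$. Otherwise, it goes through a reduct of $t$
or a direct argument of a term equivalent to $t$, and this term is in
$I=\Phi(I)$. So $t\in\Phi(I)$. For a neutral $t$, the second half of
the condition is vacuous, which gives (R3). The last claim is
immediate from the definition of $\Phi$.\qed
\end{proof}

The higher-order predicate symbols of one precedence class are
interpreted together. Let $\vec q$ be elements with terms $\vec t$. If
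$\vec t\equiv\vec l\sigma$ for a rule $F(\vec l)\to r$, we require
\begin{equation}\label{eq-fix}
I_F(\vec q)=\I{r}_\mu,
\end{equation}
where $\mu$ has the terms of $\sigma$ and gives each predicate
variable $l_i$ the value of $q_i$. Otherwise, we require
$I_F(\vec q)$ to be the default value. By (P1) and (I2), the
right-hand side depends neither on the rule nor on $\sigma$. It
involves only symbols that are at most $F$. By (I3), it is monotone in
$\vec q$ and in the unknown functions. A monotone map on a poset in
which all chains have least upper bounds has a fixpoint \cite{mar76}.
So these equations have a solution, which we take.

\begin{lemma}\label{lem-inv}
\begin{enumerate}
\item Predicates related by $\simeq$ have the same value, and types or
kinds related by $\simeq$ have the same extension, under every
valuation.
\item If $t^\nu\in|T|_\nu$ and $(u:U)$ is accessible from $(t:T)$,
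then $u^\nu\in|U|_\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. It suffices to consider one step, one $\cE$-step or, when $\simeq$
allows it, one replacement of an object. We argue by induction on its
context. Since $\simeq$ is stable under substitution, the term of each
$u^\nu$ stays in its $\simeq$-class, and objects always have the value
$\bullet$. So only changes at the root of a predicate remain. A
$\beta$-step preserves the value by (I4), a first-order rule or
equation by (A1), and a higher-order rule by (\ref{eq-fix}) and (I4).

2. Consider one $\rhd$-step, with $T\simeq C(\vec P,\vec v)$. By 1,
$t\nu\in I_C(\vec P^\nu)$. We conclude by Lemma~\ref{lem-data} and
(I4).\qed
\end{proof}

We write $\nu\models\G$ if $\nu(x)\in|T|_\nu$ for all $x:T$ in $\G$.
Let $\tau_f=(\vec x:\vec T)U$. A \emph{call} is a pair $(f,\nu)$ such
that $\nu\models\G_f$ and $|U|_\nu$ is defined. Its \emph{term} is
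$f(\vec x\nu)$ and its \emph{target} is $|U|_\nu$. It is
\emph{computable} if $f(\vec x)^\nu\in|U|_\nu$.

\begin{lemma}\label{lem-adeq}
Assume that all calls are computable. Let $\G\vdash t:T$ and
$\nu\models\G$. If $T=\Box$, then $t\nu\in\SN$ and $|t|_\nu$ is
defined. Otherwise, $t^\nu\in|T|_\nu$.
\end{lemma}

\begin{proof}
By induction on the derivation. For both sorts $s$, the conclusion for
$t:s$ says that $t\nu\in\SN$ and $|t|_\nu$ is defined. The cases (ax)
and (var) are immediate, (conv) is Lemma~\ref{lem-inv}, and (app)
follows from (I4).

For (prod), the induction hypotheses show that the extension is
defined. By (I1), $|T|_\nu$ contains a fresh variable with the default
value. So both components of $((x:T)U)\nu$ are in $\SN$, and the
product is in $\SN$ by Lemma~\ref{lem-bare}.

For (abs), the second premise shows that $T\nu\in\SN$ and that the
extension of the product is defined. The first gives
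$u^{\nu,x\mapsto p}\in|U|_{\nu,x\mapsto p}$ for all $p\in|T|_\nu$.
This is the condition required of the value, and Lemma~\ref{lem-prod}
gives the one required of the term.

For (symb), let $\nu'$ map $\vec x$ to $\vec t^\nu$. By (I4),
$\nu'\models\G_f$. Since the extension of $\tau_f$ is defined, so is
$|U|_{\nu'}$. Thus $(f,\nu')$ is a call, and its computability is the
conclusion.\qed
\end{proof}

The assumption was used only for the calls built in the last case. It
remains to prove that it holds.

\begin{theorem}[Computability of first-order symbols]\label{th-c1}
Under the hypotheses of Theorem~\ref{th-main}, every call $(f,\nu)$
with $f\in\cF_1$ is computable.
\end{theorem}

\begin{proof}
The term of the call is in $\SN$ by Lemma~\ref{lem-cap}. This suffices
if $f$ is a data type, since the values of its parameters are not
$\bot$. It also suffices if $f$ is a $C$-symbol with $C$ primitive.

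Let $f$ be a $C$-symbol with $C$ not primitive, $e=\nu(\vec z)$ and
$I=I_C(e)$. Let $\cW$ be the least set that contains $I$ and every
$H[g(\vec p,\vec u)]$ such that $H$ is a wrapper, $g$ is a first-order
$C$-symbol, its direct arguments are in $\cW$, and its indirect
arguments are $I$-good. The term of the call is in $\cW$, and $\cW$ is
closed under wrappers. By (A3), terms headed by a $C$-symbol are bare.
With Lemma~\ref{lem-data}, this gives:
\begin{quote}
$(*)$ if a term of $\cW$ is headed by a $C$-symbol, then its direct
arguments are in $\cW$ and its indirect arguments are $I$-good.
\end{quote}

We show by induction on the construction of $\cW$ that it is closed
under steps and $\cE$-steps. This holds for the members of $I$. For
$H[g(\vec p,\vec u)]$, Lemma~\ref{lem-bare} leaves three cases.
\begin{itemize}
\item Only the wrapper changes. The result is in $\cW$ by definition.
\item An argument changes. Direct arguments stay in $\cW$ by the
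induction hypothesis. Indirect ones stay $I$-good by (I2) and (R2).
\item We have $g(\vec p,\vec u)=l\sigma$ with
$(l,r)\in\cR_1\cup\cE_1$ and $l$ headed by $g$, and the result is
$H[r\sigma]$. Let $\mu$ map $\vec z$ to $e$, and each variable $x$ of
$l$ to $x\sigma$ with the default value. By $(*)$ and (I4), the
instances of the terms on the $C$-spine of $l$ are in $\cW$, and each
payload $(u:T)$ of $l$ satisfies $u^\mu\in|T|_\mu$. By (A2) and
Lemma~\ref{lem-inv}, the payloads of $r$ satisfy this too, so their
instances are $I$-good. By (A2) again and induction on size, the
instances of the terms on the $C$-spine of $r$ are in $\cW$. Hence
$H[r\sigma]\in\cW$.
\end{itemize}
By $(*)$, it follows that $\cW$ is closed under $\leadsto$ and that
$\cW\cap\SN\subseteq\Phi(I)=I$.\qed
\end{proof}

\begin{theorem}[Computability of higher-order symbols]\label{th-c2}
Under the hypotheses of Theorem~\ref{th-main}, every call $(f,\nu)$
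with $f\in\cF_\omega$ is computable.
\end{theorem}

\begin{proof}
On the $\sim$-classes of $\SN$, let $\succ$ be the transitive relation
generated by reductions and descents. It is well-founded. Indeed, a
descent goes to a subterm of an equivalent term. By keeping the
discarded contexts, a sequence with infinitely many reductions would
give an infinite reduction of its first term. A sequence with finitely
many reductions is finite by the hypothesis on $\cD$.

Under a valuation $\mu$, the \emph{size} of a key $(l,V)$ is the pair
formed by an ordinal and the class of $l\mu$. The ordinal is the rank
of $l\mu$ in $I_C(\vec P^\mu)$ if $V=C(\vec P)$, and is $0$ if $V=-$.
Sizes are ordered lexicographically, using $\succ$. The
\emph{measure} of a call $(f,\nu)$ is the list of multisets of the
sizes, under $\nu$, of the keys of $f(\vec x)$.

If we replace the arguments of a call by equivalent terms and keep
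their values, we get a call with the same target and measure. If we
replace some by reducts, we get a call with the same target and a
measure that is not greater.

We argue by induction on the precedence class of $f$, then on the
measure, then on the term $f(\vec t)$ of the call with the relation of
Lemma~\ref{lem-cap}(2). Let $A\times B$ be the target.

\smallskip\noindent\emph{The closure is correct.}
Let $(g,\nu')$ be a call with $g=_\cF f$ and measure at most that of
$(f,\nu)$. Suppose that its term is $g(\vec l)\sigma$ and that $\G$
fits $g(\vec l)$. Since the predicates among $\vec l$ are distinct
variables, there is a valuation $\mu$, with the terms of $\sigma$,
such that $\vec l^\mu$ are the elements of the call. We have
$\mu\models\G$. For accessible variables, this follows from (I4) and
Lemma~\ref{lem-inv}. For variables of primitive type, it holds because
$\SN$ is closed under subterms. We claim that
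\begin{equation}\label{eq-cc}
\G\thc t:T\text{ with }T\neq\Box\quad\text{implies}\quad t^\mu\in|T|_\mu.
\end{equation}
We repeat the induction of Lemma~\ref{lem-adeq}. Its valuations $\mu'$
agree with $\mu$ on $\FV(\vec l)$, so the keys of $g(\vec l)$ give the
measure of $(g,\nu')$ under each of them. We have to show that the
calls built for (symb) are computable. For a smaller symbol, we use
Theorem~\ref{th-c1} or the main induction hypothesis. For an
equivalent symbol, the main induction hypothesis applies once we know
that $(l,V)>(u,V)$ implies a decrease in size.

In cases (a) and (b), the ordinal does not increase and a descent
leads from $l\mu'$ to $u\mu'$. In case (c), let $\alpha$ be the rank
of $l\mu'$. Then $y\mu'$ is $(\bigcup_{\beta<\alpha}X_\beta)$-good. By
the additional premises, the elements $(w'_k)^{\mu'}$ are in the
successive domains of its type. So $(y\,\vec w')\mu'$ has rank less
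than $\alpha$. This proves (\ref{eq-cc}).

\smallskip\noindent\emph{Equations preserve calls.}
Every term $t'\approx f(\vec t)$ is the term of a call with a symbol
equivalent to $f$, and with the measure and target of $(f,\nu)$. We
check this for each internal $\cE$-step. Those in arguments were
treated above. For one at the root, with an equation
$g(\vec l)=h(\vec m)$, we take the elements $\vec m^\mu$. They satisfy
$\G_h$ by (\ref{eq-cc}). The target is unchanged by
Lemma~\ref{lem-inv}, and the measure is unchanged because the two
sides have the same keys.

\smallskip\noindent\emph{The term is in $A$.}
By Lemma~\ref{lem-bare}, every reduct of $f(\vec t)$ is equivalent to
some $t''$ with $f(\vec t)\approx t'\to t''$. If the step is in an
argument, then $t''\in A$ by the main induction hypothesis. If it is
at the root, then $t''\in A$ by (\ref{eq-cc}). So (R3) applies if
$f(\vec t)$ is neutral.

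Otherwise, $f(\vec t)\approx t'$ for some $t'$ whose head has an
accessible argument. The heads in $\cE_\omega$ have none. So $f$ is a
$C$-symbol with an accessible argument, and $\approx$ changes only its
arguments. Since $\nu\models\G_f$, Lemma~\ref{lem-data} gives
$f(\vec t)\in A$.

\smallskip\noindent\emph{The value is in $B$.}
This is trivial for objects and for the default value. Otherwise,
$\vec t\equiv\vec l\sigma$ for a rule $f(\vec l)\to r$. By (P2), there
is a call with a term $f(\vec l)\sigma'$, the same values and target,
and a measure that is not greater. By (\ref{eq-cc}),
$\I{r}_\mu\in B$. By (\ref{eq-fix}), this is the value of
$f(\vec x)^\nu$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th-main}]
All calls are computable, so Lemma~\ref{lem-adeq} applies. Let $\nu$
map each variable to itself with the default value. If $\G$ is
well-formed, then $\nu\models\G$, by induction on $\G$ with that lemma
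and (I1). So $\G\vdash t:T$ implies $t=t\nu\in\SN$.\qed
\end{proof}

For Theorem~\ref{th-fo}, we adapt Dougherty's idea \cite{dou92} of
projecting rewrite steps along $\beta$-reduction, on terms in which
algebraic data are never applied.

\begin{proof}[of Theorem~\ref{th-fo}]
Take $\cD=\emptyset$. A \emph{datum} is an object that is equivalent
to no alien. We add the steps $tu\to tu$, in any context, for every
datum $t$, and we declare data not to be neutral. So a term of $\SN$
now contains no applied datum.

The new steps are at application nodes and do not change the term.
The reducts at the root of an application are examined only in
Lemma~\ref{lem-prod}, where the function is neutral or an abstraction,
hence not a datum. Also, (R3) is used only to put aliens in
candidates. So the arguments above remain valid, except where they use
robustness. Lemma~\ref{lem-wrap} needs only the present hypotheses.
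For Lemma~\ref{lem-cap}, we must prove that $\cR_1\cup\cG$ terminates
modulo $\cE$ for the particular $\cG$ built there.

If $tu\in\SN$, then $t$ is equivalent to an alien, so it is an alien
in a wrapper by Lemma~\ref{lem-bare}. By induction on size, every
alien $a\in\SN$ is therefore equivalent to some $h\,\vec w$, where $h$
is an alien and not an application. By Lemma~\ref{lem-bare}, $h$ and
$\vec w$ are unique up to $\sim$. If $a\sim([x:T]b)\,v\,\vec w$, we
say that $a$ \emph{has a head redex} and put
$a^\circ=b\{x\mapsto v\}\vec w$, which is unique up to $\sim$. Every
other reduct of $a$ is obtained, up to $\sim$, by reducing $h$ or an
argument. Since $\cR_\omega$ is empty, this keeps the outermost
constructor of $h$.

By induction on $>$, we replace each constant by a first-order term
$\pi(c_a)$, and we extend $\pi$ homomorphically. If $a$ has a head
redex, then $\pi(c_a)=\pi(\varphi(a^\circ))$. Otherwise, $\pi(c_a)$ is
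a fixed variable of the shape of $a$. Both $\varphi$ and $\pi$
preserve $\sim$, so the choice of $a^\circ$ matters only up to $\sim$.

We claim that, for each rule $c_a\to\varphi(a')$ of $\cG$, the term
$\pi(c_a)$ rewrites to $\pi(\varphi(a'))$ by zero or more
$\cR_1$-steps modulo $\cE$. The proof is by induction on $c_a$. If $a$
has no head redex, then $a'$ is equivalent to an alien without one,
and both terms are equivalent to the same variable. If
$a'\sim a^\circ$, the two terms are again equivalent. Otherwise, $a'$
is equivalent to an alien $a''$ with a head redex, and
$a^\circ\red^*\sim(a'')^\circ$. The map $\varphi$ turns this into a
reduction of $\cR_1\cup\cG$ modulo $\cE$ whose constants are all
smaller than $c_a$. We apply $\pi$ to it and use the induction
hypothesis.

So $\pi$ maps a reduction of $\cR_1\cup\cG$ modulo $\cE$ to a
reduction of $\cR_1$ modulo $\cE$, and keeps every $\cR_1$-step. An
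infinite reduction would thus have only finitely many $\cR_1$-steps.
Its tail would contradict the robustness of the empty set of
rules.\qed
\end{proof}

\section{Robustness}

We now show how the two termination conditions can be checked, and why
they are needed. An equation is \emph{balanced} if each variable
occurs equally often on its two sides; linear equations are balanced.

A \emph{polynomial model} of $\cE$, in the style of \cite{bl87}, gives
each $f\in\Sigma$ a non-zero polynomial $[f]$ with natural
coefficients in which all its arguments occur, so that $[l]=[r]$ for
every equation. It \emph{orients} a pair $(l,r)$ if $[l]-[r]-1$ has no
negative coefficient once each variable $x$ is replaced by $x+1$.

\begin{proposition}\label{pr-check}
$\cR_1$ is robust modulo $\cE$ in each of the following cases:
\begin{enumerate}
\item $\cE$ is balanced, and $\cR_1$ is non-duplicating and terminates
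modulo $\cE$ on the algebraic terms over $\Sigma$;
\item a polynomial model of $\cE$ orients $\cR_1$.
\end{enumerate}
$\cD$ is well-founded modulo $\cE$ in each of the following cases:
\begin{enumerate}\setcounter{enumi}{2}
\item all $\sim$-classes are finite;
\item $\cD$ consists of pairs of first-order terms and a polynomial
model of $\cE$ orients it.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Consider the multiset of the constants of $\cK$ in a term. It is
preserved by $\cE$, not increased by $\cR_1$, and decreased by $\cG$.
So an infinite reduction has a tail without $\cG$-steps. Replacing its
constants by variables gives a contradiction.

2. With the natural (Hessenberg) sum and product, ordinals satisfy the
laws of a commutative semiring. Successor ordinals are closed under
each $[f]$, and $[f]$ is strictly monotone on them in every argument.
The orientation condition gives $[l]>[r]$ at successor ordinals.
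Interpret variables by $1$ and, by induction on $>$, put
$[c]=\sup\{[t]\mid c\to t\in\cG\}+1$. Then $\cE$-steps preserve the
interpretation, and the steps of $\cR_1\cup\cG$ decrease it.

3. A descent decreases the greatest size of a term in the class.

4. Evaluate the cap of a term in the positive integers, with $1$ for
every alien. The result is invariant under $\sim$ and is decreased by
descents.\qed
\end{proof}

\begin{example}
Let $N$ be a primitive type of positive integers, with symbols $1$,
$+$, $\times$ and $\sy{sq}$, and let $\sy{eq}:N\A N\A\star$ be
primitive. Take as equations the associativity and commutativity of
$+$ and $\times$, and
\[ x\times(y+z)=x\times y+x\times z,\qquad x\times1=x,\qquad
\sy{eq}(x,y)=\sy{eq}(y,x). \]
With a higher-order symbol
$\sy{iter}:(A:\star)(A\A A)\A A\A N\A A$, take the rules
\begin{align*}
\sy{sq}(x)&\to x\times x\\
\sy{eq}(x+z,y+z)&\to\sy{eq}(x,y)\\
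\sy{iter}(A,F,a,1)&\to F\,a\\
\sy{iter}(A,F,a,x+y)&\to\sy{iter}(A,F,\sy{iter}(A,F,a,x),y).
\end{align*}
The General Schema holds with the last argument as status and
$\cD=\{(x+y,x),(x+y,y)\}$. Interpret $1$, $+$ and $\times$ by
themselves, $N$ by $1$, $\sy{sq}$ by $x^2+1$ and $\sy{eq}$ by $x+y$.
This model orients $\cR_1$ and $\cD$, so Theorem~\ref{th-main}
applies. The system has a non-linear equation, a collapsing equation,
infinite classes, an equation on a predicate symbol, and a duplicating
first-order rule together with higher-order rules.
\end{example}

\begin{example}
Take the polymorphic finite sets of \cite{bla03}, with a further
symbol $\sy{inter}$ of the same type as $\sy{union}$. We declare all
these symbols first-order and all their object arguments accessible.
The equations
\begin{align*}
\sy{add}(A,x,\sy{add}(A',y,S))&=\sy{add}(A,y,\sy{add}(A',x,S))\\
\sy{union}(A,S,S')&=\sy{union}(A,S',S)\\
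\sy{union}(A,S,\sy{union}(A',S',S''))&=\sy{union}(A,\sy{union}(A',S,S'),S'')\\
\sy{inter}(A,S,\sy{union}(A,S',S''))&=
\sy{union}(A,\sy{inter}(A,S,S'),\sy{inter}(A,S,S''))
\end{align*}
are admissible. The last one duplicates both a set and a type. A
polynomial model is given by $[\sy{add}]=[\sy{union}]=a+x+y$ and
$[\sy{inter}]=(x+a)(y+a)+y$ on the arguments $(a,x,y)$, and by the
identity for $\sy{set}$ and $\sy{empty}$. So $\beta$-reduction
terminates modulo these equations on typable terms.
\end{example}

Robustness is close to Gramlich's termination under non-deterministic
collapses \cite{gra94}, which Fuhs and Kop \cite{fk11} use for the
first-order part of simply typed systems without equations. In the
finite case, Gramlich's construction turns our hypothesis into a
single first-order termination problem.

\begin{corollary}
Suppose that $\cR$ and all $\sim$-classes are finite. In
Theorem~\ref{th-main}, robustness can be replaced by the termination
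modulo $\cE$, on algebraic terms, of $\cR_1$ together with
$\sy{or}(x,y)\to x$ and $\sy{or}(x,y)\to y$, for a fresh symbol
$\sy{or}$ at each shape.
\end{corollary}

\begin{proof}
The ground extensions used in Lemmas~\ref{lem-wrap} and~\ref{lem-cap}
now have finitely many rules $c\to t_1,\dots,c\to t_n$ for each $c$.
By induction on $>$, translate $c$ to
$\sy{or}(t'_1,\dots\sy{or}(t'_n,x)\dots)$, where $t'_i$ is the
translation of $t_i$. This preserves $\cE$-steps and $\cR_1$-steps,
and turns each $\cG$-step into at least one $\sy{or}$-step.\qed
\end{proof}

For one-sorted theories, Theorem~\ref{th-main} has a converse.

\begin{theorem}[Necessity]\label{th-nec}
Let $\cF_1$ consist of a primitive type $N:\star$ and of symbols whose
arguments and results have type $N$. Let $\cR_1$ and $\cE=\cE_1$ be
rules and equations on objects.
\begin{enumerate}
\item If $\cR_1$ is not robust modulo $\cE$, then there is a set
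$\cR_\omega$ of rules on objects, satisfying the General Schema with
$\cD=\emptyset$, for which some typable term is not in $\SN$.
\item If $\cD$ consists of pairs of first-order terms and is not
well-founded modulo $\cE$, then there is a set $\cR_\omega$ of rules
on objects, satisfying the General Schema with $\cD$, for which some
typable term is not in $\SN$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Take a ground extension with an infinite reduction. An algebraic
predicate is here a constant or a variable, so it terminates. The
reduction therefore consists of objects, and we keep only the object
constants. Declare them higher-order symbols of type $N$, ordered by
$>$ and greater than $\cF_1$. Their rules satisfy the schema with the
empty environment. The terms of the reduction have type $N$ when their
variables do.

2. Take an infinite sequence of descents, and replace all aliens by
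one variable of type $N$. This preserves $\sim$ and descents, and
gives first-order terms $t_0,t_1,\dots$ Add a higher-order symbol
$h:N\A N$, greater than $\cF_1$, with the rules $h(l)\to h(u)$ for
$(l,u)\in\cD$. They satisfy the schema, and
$h(t_0)\red h(t_1)\red\cdots$\qed
\end{proof}

\section{Conclusion}

Under the conditions of Section~\ref{sec-cond}, $\beta$-reduction and
higher-order rewriting terminate on equivalence classes without the
linearity and finiteness required in \cite{bla03}. What replaces them
is robustness and the well-foundedness of the descents made by
recursive calls, and for one-sorted theories nothing weaker will do.

The criterion does not cover a symbol that has both higher-order rules
and nested equations, such as an associative addition on Brouwer
ordinals. Example~\ref{ex-gs} shows that this case needs a finer
comparison of recursive calls. We have also not addressed confluence
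or the decidability of type-checking. With infinite classes, the
latter calls for effective procedures for equivalence and reducibility
modulo the equations.

\end{document}
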